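\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Com}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sA}{\mathsf A}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\sI}{\mathsf I}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
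\newcommand{\ri}{{\rm i}}
\newcommand{\Pf}{P_{\rm f}}
\newcommand{\smin}{s_{\min}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\trf}{\operatorname{Tr}_{\rm f}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Sharp stability bounds and preconditioning for the high-frequency Helmholtz equation in weakly random media that are many mean free paths thick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Helmholtz equation with large wavenumber $k$ in dimension $d=2,3$, with the exact radiation condition and the random coefficient $1+\sigma b(x)Z(kx)$. Here $b$ is a smooth radial cut-off, and $Z$ is a smooth, isotropic, stationary Gaussian field with rapidly decaying correlations that scatters every direction into every other. Deterministic perturbation arguments give stability and preconditioning results when $k\sigma$ is small. We instead allow the medium to be many mean free paths thick: $k\sigma^2\leq k^\beta$, with $\beta<1/33$ for $d=2$ and $\beta<1/17$ for $d=3$. We prove that, with overwhelming probability, the norm of the solution operator is bounded above and below by multiples of $k(1+k\sigma^2)$. On the same event, and on meshes within a logarithm of the preasymptotic threshold, the finite-element method is stable, and GMRES preconditioned with one deterministic matrix converges in $O((1+k\sigma^2)^2)$ iterations up to logarithms. This matrix discretises the homogeneous medium with absorption $k^{-1}+\sigma^2$, again up to logarithms.
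\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

To quantify uncertainty in a wave problem one solves the Helmholtz equation
\begin{equation}\label{eq:pde}
-k^{-2}\Delta u-\epsilon u=f
\end{equation}
for many samples of a random coefficient $\epsilon$. Two questions then arise.

\paragraph{Can one preconditioner serve all the samples?}
Let $\sA_1,\sA_2$ be the Galerkin matrices for coefficients $\epsilon_1,\epsilon_2$, and let $\cA_1^{-1}$ be the solution operator for $\epsilon_1$. Building on \cite{GGS,GPS}, Spence \cite{Sp} showed that, for stable discretisations, $\sA_2^{-1}\sA_1$ is close to the identity when
\begin{equation}\label{eq:old}
\|\epsilon_1-\epsilon_2\|_{L^\infty}\|\cA_1^{-1}\|\quad\text{is small.}
\end{equation}
This covers both a change of medium and the addition of absorption. Since $\|\cA_1^{-1}\|\gtrsim k$, it restricts the fluctuations of the medium to size $1/k$.

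\paragraph{How large is the solution operator of a random medium?}
The norm $\|\cA_1^{-1}\|$ enters both \eqref{eq:old} and the mesh conditions for the finite-element method \cite{GS}. The $k$-explicit bounds used in uncertainty quantification assume that the fluctuations are $O(1/k)$ \cite{FLL} or that almost every sample is nontrapping \cite{PS}. Both assumptions exclude multiple scattering, in which a wave changes direction many times and leaves the medium by diffusion.

\paragraph{Content of the present paper.}
For a class of Gaussian media that fluctuate on the scale of the wavelength, and in a range of amplitudes that reaches into the diffusive regime, we
\begin{itemize}
\item determine $\|\cA_1^{-1}\|$ up to constant factors, and
\item show that the homogeneous medium with suitable absorption preconditions all samples outside an event of negligible probability.
\end{itemize}

\subsection{Informal statement of the main results}

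\paragraph{Set-up at the continuous level.}
We pose \eqref{eq:pde} in the unit ball of $\R^d$, $d=2,3$, with the exact radiation condition and
\[
\epsilon_1(x)=1+\sigma b(x)Z(kx).
\]
The radial cut-off $b$ and the isotropic Gaussian field $Z$ satisfy Assumption \ref{ass:medium}. In the language of radiative transfer \cite{RPK}, this medium is of order $k\sigma^2$ mean free paths thick. We assume that
\begin{equation}\label{eq:range}
k\sigma^2\leq k^\beta\quad\text{for a fixed}\quad 0<\beta<\frac{d-1}{d+31}.
\end{equation}

\paragraph{Set-up at the discrete level.}
We use conforming finite elements of fixed degree $p$ and meshwidth $h$. The preconditioner $\sA_2$ is the Galerkin matrix for the constant coefficient $\epsilon_2=1+\ri(k^{-1}+\sigma^2)(\log k)^5$.

\paragraph{The results (Theorems \ref{thm:main} and \ref{thm:fem} below).}
Outside an event whose probability decays faster than any power of $k$,
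\begin{equation}\label{eq:law}
C_1\,k(1+k\sigma^2)\leq\|\cA_1^{-1}\|\leq C_2\,k(1+k\sigma^2).
\end{equation}
If also $(kh)^{2p}k(1+k\sigma^2)\log k$ is sufficiently small, then the Galerkin problem is stable, and GMRES in the energy inner product, applied to $\sA_2^{-1}\sA_1$, reduces the residual by a factor ${\rm tol}\in(0,1)$ within
\begin{equation}\label{eq:count}
C(1+k\sigma^2)^2(\log k)^6\log(k/{\rm tol})
\end{equation}
iterations.

\subsection{Discussion}

\subsubsection{Comparison with deterministic bounds}
The main content of \eqref{eq:law} is the case $k\sigma^2\to\infty$. The nontrapping bound $\|\cA_1^{-1}\|\lesssim k$ is then false, and the correct size $k^2\sigma^2$ is the number of periods that a diffusing wave needs to leave the medium. Randomness is essential: there are coefficients of the same amplitude and regularity for which $\|\cA_1^{-1}\|\gtrsim e^{ck\sigma}$ (Remark \ref{rem:worst}).

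When $\sigma=k^{-1/2}$, the product in \eqref{eq:old} is at least of order $k^{1/2}$, yet the count \eqref{eq:count} is polylogarithmic. The homogeneous absorbing medium is also the basis of the convergent Born series \cite{OLV}. There the absorption is at least $\|\epsilon_1-1\|_{L^\infty}$, whereas here it is quadratic in $\sigma$.

\subsubsection{Relation to work on random Schr\"odinger operators}
The square-root cancellation that replaces $k\sigma$ by $k\sigma^2$ goes back to \cite{SSW,Bo}, and by itself gives perturbative bounds below one mean free path. Diffusion beyond this scale was proved in expectation in \cite{ESY}. For the lattice Anderson model it was proved with high probability in \cite{BDH}, through the entries of the resolvent at complex energies. The recent preprints \cite{New1,New2} go further for the lattice model in dimension at least three.

These works concern the self-adjoint operator. The bound \eqref{eq:law} concerns the outgoing problem at a real frequency, and it is a bound in operator norm. It therefore covers data chosen after the medium is known, and must rule out even a single exceptionally long-lived mode. To our knowledge, no sharp bound of this type was known in the diffusive regime.

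\subsubsection{The ideas in the proofs, and their origin}
We first replace the Gaussian variables by free semicircular operators. The resulting operator factorises, up to a small error, through a deterministic Helmholtz operator with absorption of order $\sigma^2$. We estimate its inverse using a multiplier of Morawetz--Ludwig type \cite{ML}, whose symbol plays the role of the exit time in radiative transfer.

We then compare the Gaussian and free problems by the interpolation method of Bandeira, Boedihardjo and van Handel \cite{BBvH}, which builds on \cite{Tr2}; the use of a Haagerup-type inequality for the lower bound follows \cite{BCSvH}. The general error bounds of \cite{BBvH} involve the covariance of the matrix entries. We replace them by Lemma \ref{lem:cross}, which gains a power of $k$ from the Stein--Tomas theorem. The idea that $L^4$ bounds control crossing terms is used, for resolvent entries, in \cite{BDH}.

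The finite-element argument is a version of that in \cite{GS}. The GMRES bound uses the classical summation of a Neumann series by conformal mapping; see, e.g., \cite{NV}.

\subsubsection{What is not proved}
We do not claim that the range \eqref{eq:range} or the count \eqref{eq:count} is optimal, and we do not address the cost of applying $\sA_2^{-1}$. The proofs use that $Z$ is Gaussian and that its covariance and $b$ are radial. Obstacles and the Maxwell equations are not treated.

\paragraph{Outline of the rest of the paper.}
The assumptions are in \S\ref{sec:class}, and the results we quote are in \S\ref{sec:recap}. The theorems are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}.

\section{The class of Helmholtz problems considered}\label{sec:class}

Let $B_r:=\{|x|<r\}\subset\R^d$, $d\in\{2,3\}$, and $\Omega:=B_1$. We write $\widehat f(\xi)=\int e^{-\ri x\cdot\xi}f\,dx$.

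\begin{assumption}[The medium]\label{ass:medium}
$\epsilon_1(x)=1+\sigma b(x)Z(kx)$, where
\begin{itemize}
\item[(i)] $b\in C_c^\infty(\Omega)$ is real and radial, with $b(0)\neq0$;
\item[(ii)] $Z$ is a real, centred Gaussian field with $\EE Z(x)Z(y)=\cC(x-y)$, where $\cC=\varphi*\varphi$ for a real, radial Schwartz function $\varphi$ with $\widehat\varphi(\xi)\neq0$ for $|\xi|\leq2$;
\item[(iii)] $\sigma\geq0$ satisfies \eqref{eq:range}.
\end{itemize}
\end{assumption}

An example of (ii) is $\cC(x)=e^{-|x|^2}$. Only the law of the medium is rotation invariant, not the samples. Set
\[
\tau:=1+k\sigma^2,\qquad\rho:=k\tau,\qquad\eta:=\tau/k,\qquad\alpha:=\eta(\log k)^5,\qquad\epsilon_2:=1+\ri\alpha.
\]

Let $\|v\|_{H^j_k}^2:=\sum_{i\leq j}k^{-2i}\|\nabla^iv\|^2_{L^2(\Omega)}$, and let $\cH$ be $H^1(\Omega)$ with the $H^1_k$ norm. For a coefficient $\epsilon$, let
\begin{equation}\label{eq:form}
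a(u,v):=k^{-2}(\nabla u,\nabla v)_{L^2(\Omega)}-(\epsilon u,v)_{L^2(\Omega)}-k^{-2}\ip{{\rm DtN}u,v}_{\partial\Omega},
\end{equation}
where ${\rm DtN}u$ is the radial derivative of the outgoing extension of $u|_{\partial\Omega}$. Let $\cA:\cH\to\cH^*$ be the associated operator. We write $a_\ell,\cA_\ell$ when $\epsilon=\epsilon_\ell$.

\begin{assumption}[The finite-element space]\label{ass:fem}
$\cH_h\subset\cH$ is finite dimensional and
\[
\inf_{v_h\in\cH_h}\|v-v_h\|_\cH\leq C_{\rm app}(kh)^j\|v\|_{H^{j+1}_k}\quad\text{for all }v\in H^{j+1}(\Omega),\ j=1,\dots,p.
\]
\end{assumption}

This is the usual property of degree-$p$ elements on shape-regular meshes fitted to $\partial\Omega$.

\paragraph{Conventions.}
Throughout, $k$ is sufficiently large. Constants, including those in $\lesssim$, $\asymp$, $O(\cdot)$ and $o(\cdot)$, may depend on $d,b,\varphi,\beta,p,C_{\rm app}$, but not on $k,\sigma,h$ or the sample. An event holds \emph{with overwhelming probability} if, for every $M$, its probability is at least $1-k^{-M}$ for $k\geq k_0(M)$, uniformly in $\sigma$. Unlabelled norms are $L^2$ norms or $L^2\to L^2$ norms, and $\ip x:=(1+|x|^2)^{1/2}$.

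\section{Recap of the known results used in the proofs}\label{sec:recap}

\paragraph{The sesquilinear form.}
The boundary term in \eqref{eq:form} is bounded on $\cH$ uniformly in $k$, and $\Re\ip{{\rm DtN}u,u}\leq0\leq\Im\ip{{\rm DtN}u,u}$ \cite[Lemma 3.3]{MS}. Also $a(u,v)=a(\bar v,\bar u)$. The operator $\cA$ is Fredholm of index zero, and $\cA_1$ is invertible by Rellich's theorem and unique continuation. If $|\epsilon|\leq2$ then, by \cite[Lemma 3.2]{Sp},
\begin{equation}\label{eq:equiv}
\|\cA^{-1}\|\leq\|\cA^{-1}\|_{\cH^*\to\cH}\lesssim1+\|\cA^{-1}\|.
\end{equation}
Similarly, if Galerkin solutions with data $f\in L^2$ satisfy $\|u_h\|_\cH\leq\cN\|f\|$, then the discrete inf-sup constant is $\gtrsim(1+\cN)^{-1}$ \cite[\S4.3]{Sp}.

\paragraph{The constant-coefficient operator.}
On $\R^d$ let $P:=-\Delta-1$, $D:=-\ri\nabla$, and $R_a:=(P-\ri a)^{-1}$ for $0<a\leq2$. The limiting absorption principle \cite{Ag} and the identity $R_a-R_a^*=2\ri aR_aR_a^*$ give
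\begin{equation}\label{eq:lap}
\|\ip x^{-1}R_a\ip x^{-1}\|_{L^2\to H^1}\lesssim1,\qquad\|\ip x^{-1}R_a\|_{L^2\to H^1}\lesssim a^{-1/2}.
\end{equation}
In the first norm $R_a\to R_0$ as $a\downarrow0$, where $R_0$ is convolution with the outgoing fundamental solution $\Phi$.

Let $\Lambda:=|P|+\alpha$. The Stein--Tomas theorem \cite[Chapter IX]{St} says that Fourier extension is bounded from $L^2(S^{d-1})$ to $L^{p_*}(\R^d)$, where $p_*=2(d+1)/(d-1)$. Apply it on each sphere with radius in $[1/2,2]$, use Cauchy--Schwarz in the radius, and use $H^1\subset L^{p_*}$ for the other frequencies. This gives $\|\Lambda^{-1/2}\|_{L^2\to L^{p_*}}\lesssim(\log k)^{1/2}$. By H\"older's inequality,
\begin{equation}\label{eq:ST}
\|\Lambda^{-1/2}\|_{L^2\to L^4}\lesssim\eta^{-(3-d)/8}(\log k)^{1/2},\qquad\|\ip x^{-2}\Lambda^{-1/2}\|\lesssim(\log k)^{1/2}.
\end{equation}

\paragraph{Gaussian variables.}
We use three facts; see \cite{Tr1} for the first and, e.g., \cite{BBvH} for the third.
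\begin{itemize}
\item[(G1)] A centred Gaussian Hermitian $n\times n$ matrix $\sY$ satisfies $\PP(\|\sY\|\geq t)\leq2n\exp(-t^2/(2\|\EE\sY^2\|))$.
\item[(G2)] A $\lambda$-Lipschitz function of a standard Gaussian vector differs from its median by at least $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.
\item[(G3)] Let $F,F'$ be smooth and bounded with bounded derivatives. If $g_\theta$ is a centred Gaussian vector with covariance $\theta\Sigma^1+(1-\theta)\Sigma^0$, then $\frac d{d\theta}\EE F(g_\theta)=\frac12\sum(\Sigma^1-\Sigma^0)_{ij}\EE\,\partial_i\partial_jF(g_\theta)$. If $g,g'$ are independent centred Gaussian vectors with covariance $\Sigma$, then
\[
\EE[F(g)F'(g)]-\EE F(g)\,\EE F'(g)=\int_0^1\sum\Sigma_{ij}\,\EE\big[\partial_iF(g)\,\partial_jF'\big(tg+\sqrt{1-t^2}g'\big)\big]dt.
\]
\end{itemize}

\paragraph{Free semicircular variables.}
Let $\mathfrak h$ be the real Hilbert space spanned by the random variables $Z(x)$. Its full Fock space is $\mathfrak F:=\Com\mathbf 1\oplus\bigoplus_{n\geq1}\mathfrak h_\Com^{\otimes n}$. For $g\in\mathfrak h$, let $\mathsf s(g)$ be the sum of the operator $\psi\mapsto g\otimes\psi$ and its adjoint, so that $\|\mathsf s(g)\|\leq2\|g\|_{\mathfrak h}$. For a matrix $\sY$ of operators on $\mathfrak F$, let $\trf\sY:=\sum_i\ip{\sY_{ii}\mathbf1,\mathbf1}$. Let $(g_i)$ be a finite orthonormal family in $\mathfrak h$.
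\begin{itemize}
\item[(F1)] (Voiculescu \cite{Vo}.) Let $\sX_i$ be Hermitian matrices, and let $\mathsf G_i$ be independent $N\times N$ GUE matrices with entries of variance $1/N$. For bounded continuous $f$, as $N\to\infty$,
\[
N^{-1}\EE\Tr f\Big(\sX_0\otimes\sI+\sum\sX_i\otimes\mathsf G_i\Big)\to\trf f\Big(\sX_0\otimes I+\sum\sX_i\otimes\mathsf s(g_i)\Big).
\]
\item[(F2)] If the entries of $\sY$ are polynomials of degree at most $j$ in the $\mathsf s(g_i)$, then $\|\sY\|^2\leq(j+1)^3\trf(\sY^*\sY)$. This follows by applying Bo\.zejko's inequality (see \cite[\S5.3]{BS}) to each entry.
\end{itemize}

\section{Statement of the main results}\label{sec:main}

\subsection{Notation for the Galerkin matrices}
Given a basis $(\phi_j)$ of $\cH_h$, let $(\sA_\ell)_{ij}:=a_\ell(\phi_j,\phi_i)$ and $\sD_{ij}:=(\phi_j,\phi_i)_\cH$. We write $\|\cdot\|_\sD$ for the vector norm defined by $\sD$ and for the induced matrix norm.

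\subsection{The main results: stability and preconditioning}

\begin{theorem}[The norm of the solution operator]\label{thm:main}
Under Assumption \ref{ass:medium} there are $C_1,C_2>0$ such that, with overwhelming probability,
\[
C_1\,k(1+k\sigma^2)\leq\|\cA_1^{-1}\|_{L^2\to L^2}\leq\|\cA_1^{-1}\|_{\cH^*\to\cH}\leq C_2\,k(1+k\sigma^2).
\]
\end{theorem}

\begin{theorem}[Discrete stability and convergence of GMRES]\label{thm:fem}
Let Assumption \ref{ass:medium} hold, and fix $p$ and $C_{\rm app}$. There are $c_1,c_2,c_3>0$ such that, with overwhelming probability, the following hold simultaneously for all spaces satisfying Assumption \ref{ass:fem}.

(i) If $(kh)^{2p}k(1+k\sigma^2)\leq c_1$, then
\[
\inf_{u_h\in\cH_h\setminus\{0\}}\ \sup_{v_h\in\cH_h\setminus\{0\}}\frac{|a_1(u_h,v_h)|}{\|u_h\|_\cH\|v_h\|_\cH}\geq\frac{c_2}{k(1+k\sigma^2)}.
\]

(ii) If $(kh)^{2p}k(1+k\sigma^2)\log k\leq c_1$, then $\sA_2$ is invertible. Moreover, for every right-hand side and initial guess, the residuals of GMRES applied to $\sA_2^{-1}\sA_1$ in the $\sD$ inner product satisfy
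\begin{equation}\label{eq:gmres}
\|\mathbf r^n\|_\sD\leq k^3\exp\Big(-\frac{c_3\,n}{(1+k\sigma^2)^2(\log k)^6}\Big)\|\mathbf r^0\|_\sD.
\end{equation}
\end{theorem}

The proof of \eqref{eq:gmres} bounds a residual polynomial in operator norm. The same bound therefore holds for GMRES in the Euclidean inner product, with the extra factor ${\rm cond}(\sD)^{1/2}$.

\begin{remark}[No deterministic version of Theorem \ref{thm:main} holds]\label{rem:worst}
This follows from the classical construction of von Neumann and Wigner. Let $d=3$, $r=k|x|$, and $g(r)=\sigma\int_0^r\chi(s/k)\sin^2s\,ds$, with $0\leq\chi\in C_c^\infty(0,1)$ nonzero. Then $u=r^{-1}e^{-g}\sin r$ solves \eqref{eq:pde} with $f=0$ and $\epsilon=1+2g'\cot r+g''-(g')^2$. This coefficient satisfies $|\nabla^j(\epsilon-1)|\lesssim\sigma k^j$. Cutting off $u$ near $\partial\Omega$ gives $\|\cA^{-1}\|\gtrsim e^{ck\sigma}$.
\end{remark}

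\subsection{Auxiliary results: the free problem and its relation to the random problem}

From now on we rescale space by $k$, which does not change the operator norms above. Thus $\Omega=B_k$, the symbol $b$ stands for $b(x/k)$, the $H^j_k$ norms become the usual ones, and the random operator is $P-V$ with $V:=\sigma bZ$.

Fix a smooth radial function $w_0$ with $0\leq w_0\leq1$, equal to $0$ on $B_2$ and to $1$ outside $B_3$. Let $w(x):=w_0(x/k)$ and $W:=w/k$. The absorption $W$ temporarily replaces the radiation condition. On $L^2(\R^d;\mathfrak F)$ define the bounded operator
\[
(Lu)(x):=V(x)\otimes u(x),
\]
where $V(x)$ is regarded as an element of $\mathfrak h$. The random operator and its free version, each with domain $H^2$, are
\[
P_V:=P-\ri W-V\ \text{ on }L^2(\R^d),\qquad\Pf:=P-\ri W-L-L^*\ \text{ on }L^2(\R^d;\mathfrak F).
\]

\begin{proposition}[The free problem]\label{prop:free}
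Under Assumption \ref{ass:medium}, $\Pf$ is invertible and $\|\Pf^{-1}\|\asymp\rho$.
\end{proposition}

\begin{proposition}[Comparison]\label{prop:compare}
Under Assumption \ref{ass:medium}, with overwhelming probability $P_V$ is invertible, $\|P_V^{-1}\|\asymp\|\Pf^{-1}\|$, and
\begin{equation}\label{eq:Vsmall}
\|\Lambda^{-1/2}V\Lambda^{-1/2}\|\leq(\log k)^{-5/4}.
\end{equation}
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

Sections \ref{sec:prelim}--\ref{sec:free} prove Proposition \ref{prop:free}, and \S\ref{sec:compare} proves Proposition \ref{prop:compare}. The two theorems are deduced in \S\ref{sec:glue} and \S\ref{sec:fem}.

\subsection{Preliminary estimates}\label{sec:prelim}

Let $\delta:=\tau\alpha^{1/2}$. Since $\tau\leq2k^{1/17}$, we have $\tau^2\delta=O(k^{-1/4})$. We use this, and the relations $\sigma^2\leq\eta$, $\eta\rho=\tau^2$, $k^2\sigma^2\leq\rho$ and $1/\alpha\leq k$, without comment. Scalar operators act componentwise on $\mathfrak F$-valued functions, and quadratic estimates for them extend by summation.

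Define $\tn u:=\alpha^{-1/2}\|\Lambda^{1/2}u\|$. Since $\Lambda=\operatorname{sgn}(P)P+\alpha$,
\begin{equation}\label{eq:tn}
\|u\|_{H^1}\lesssim\tn u\leq\|u\|+\alpha^{-1/2}\|\Lambda^{-1/2}Pu\|.
\end{equation}
If $\psi$ is real and $|\nabla^j\psi|\lesssim\tau k^{-j}$ for $j\leq2$, then
\begin{equation}\label{eq:grad}
\int\psi\big(|\nabla u|^2-|u|^2\big)=\Re\ip{Pu,\psi u}+\tfrac12\int(\Delta\psi)|u|^2=O(\delta\tn u^2),
\end{equation}
because $|\ip{Pu,\psi u}|\lesssim\alpha^{1/2}\tn u\,\|\psi u\|_{H^1}$.

For a scalar operator $Y$, the operator $S[Y]:=L^*YL$ is again scalar, with kernel $\EE[V(x)V(x')]Y(x,x')$. With $\varphi_y:=\varphi(\cdot-y)$, this means that
\[
S[Y]=\sigma^2\int b\varphi_y\,Y\,\varphi_yb\,dy.
\]
Let $\|Y\|_\loc:=\sup_{|y|\leq k}\|\ip{x-y}^{-2}Y\ip{x-y}^{-2}\|$. Replacing $y$ by the nearest point of $\overline{B_k}$ does not increase $|x-y|$ for $x\in\operatorname{supp}b$. Hence Cauchy--Schwarz in $y$ gives
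\begin{equation}\label{eq:S}
\|S[Y]\|+\|[x_j,S[Y]]\|\lesssim\sigma^2\|Y\|_\loc,\qquad\|[\partial_j,S[Y]]\|\lesssim\sigma^2\big(\|[\partial_j,Y]\|_\loc+k^{-1}\|Y\|_\loc\big).
\end{equation}
In particular, by \eqref{eq:ST}, $\|\Lambda^{-1/2}L\|^2=\|S[\Lambda^{-1}]\|\lesssim\sigma^2\log k=o(\alpha)$. Therefore, by \eqref{eq:tn},
\begin{equation}\label{eq:reg}
Pu=g+Lz\quad\Longrightarrow\quad\tn u\lesssim\|u\|+\alpha^{-1}\|g\|+\|z\|.
\end{equation}

\subsection{The effective absorbing medium}

Let $m_0$ and $m_1$ be the Fourier transforms of $\cC\Phi$ and $\cC D\Phi$. They are bounded and Lipschitz. By symmetry there are $m,m'\in\Com$ with $m_0(\xi)=m$ and $m_1(\xi)=m'\xi$ for $|\xi|=1$. Since $\widehat\Phi(\zeta)=(|\zeta|^2-1-\ri0)^{-1}$, for such $\xi$ and a constant $c_d>0$,
\[
\Im m=c_d\int_{S^{d-1}}\widehat\cC(\xi-\zeta)\,d\zeta>0,\qquad\nu:=\Im(m-m')=c_d\int_{S^{d-1}}\widehat\cC(\xi-\zeta)(1-\xi\cdot\zeta)\,d\zeta>0.
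\]
Define
\[
q:=m\sigma^2b^2+\ri W,\qquad\Gamma:=\Im q\geq0,\qquad A:=P-q.
\]

Call a real function $\mu$ and a real vector field $F$ \emph{admissible} if $|\nabla^j\mu|\lesssim\rho k^{-j}$ and $|\nabla^jF|\lesssim k^{1-j}$ for $j\leq3$. For such a pair and $u\in H^2$, set
\[
B:=\mu-\tfrac12(F\cdot D+D\cdot F),\qquad Q(u):=\Im\ip{Bu,Au}.
\]
Integration by parts gives
\begin{equation}\label{eq:Q}
Q(u)=\Re\int\Big(\sum_{i,j}\partial_iF_j\,\partial_ju\,\partial_i\bar u+\mu\Gamma|u|^2-(\nabla\mu+\Gamma F)\cdot Du\,\bar u\Big)+O(\eta\|u\|^2),
\end{equation}
where the remainder equals $\int(\frac12F\cdot\nabla\Re q-\frac14\Delta\operatorname{div}F)|u|^2$. In particular, $|Q(u)|\lesssim\tau^2\|u\|_{H^1}^2$.

Let $F_*(x):=x\chi(x/k)$, where $\chi\in C_c^\infty(B_4)$ equals $1$ on $B_3$.

\begin{lemma}[Positivity]\label{lem:pos}
There is a constant $M\geq2$ such that, if $(\mu,F)$ is admissible with $F=F_*$, $\mu\geq Mk$ and $|\nabla\mu|\leq\nu k\sigma^2b^2$, then
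\begin{equation}\label{eq:pos}
\Re\int\Big(\sum_{i,j}\partial_iF_j\,\partial_ju\,\partial_i\bar u+\mu W|u|^2-WF\cdot Du\,\bar u\Big)\geq\int(1+\tfrac12\mu W)|u|^2-o(\tn u^2)
\end{equation}
and $Q(u)\geq\|u\|^2-o(\tn u^2)$.
\end{lemma}

\begin{proof}
We have $F_*=x$ wherever $w\neq1$, and $|WF_*|\lesssim w$. So the real part of the integrand on the left of \eqref{eq:pos} is at least $(1-Cw)|\nabla u|^2+(\mu W-Cw)|u|^2$. Since $\mu W\geq Mw$, the bound \eqref{eq:pos} follows from \eqref{eq:grad} if $M\geq4C$. The other terms in the integrand of \eqref{eq:Q} contribute at least $k\sigma^2b^2((M\Im m-C)|u|^2-C|\nabla u|^2)$. For large $M$ the integral of this is at least $-o(\tn u^2)$, again by \eqref{eq:grad}.
\end{proof}

The next lemma says that, near the source, the effective medium hardly changes the Green's function.

\begin{lemma}[The effective solution operator]\label{lem:G}
$G:=A^{-1}$ exists and, uniformly in $y$,
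\begin{gather}
\|G\|\lesssim k,\qquad\|\ip{x-y}^{-1}G\|_{L^2\to H^1}+\|G\ip{x-y}^{-1}\|\lesssim\rho^{1/2},\label{eq:G1}\\
\|G^2\|_\loc\lesssim\tau^2,\qquad\|G-R_0\|_\loc+\|D(G-R_0)\|_\loc\lesssim\delta.\label{eq:G2}
\end{gather}
\end{lemma}

\begin{proof}
Let $Au=g$. By \eqref{eq:reg}, $\tn u\lesssim\|u\|+k\|g\|$. For the pair $(Mk,F_*)$ we have $|Q(u)|\lesssim k\tn u\,\|g\|$, so Lemma \ref{lem:pos} gives $\|u\|\lesssim k\|g\|$. Since $A:H^2\to L^2$ is a compact perturbation of $P-\ri/k$, it is invertible.

For $0\leq a\leq1$ let $G_a:=(A-\ri a)^{-1}$; this operator equals its transpose. Since $\Gamma\geq0$, we have $a\|G_a\|\leq1$, and then $G_a=G+\ri aG_aG$ gives $\|G_a\|\lesssim k$. Write $\omega:=\ip{x-y}^{-1}$. From $G_a=R_{a+\eta}+R_{a+\eta}(q-\ri\eta)G_a$ and \eqref{eq:lap},
\begin{equation}\label{eq:Ga}
\|G_a\omega\|\leq\|\omega G_a\|_{L^2\to H^1}\lesssim\frac{1+\eta\|G_a\|}{(a+\eta)^{1/2}}\lesssim\rho^{1/2},\qquad\|\omega G_a\omega\|_{L^2\to H^1}\lesssim1+(\eta\rho)^{1/2}\lesssim\tau.
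\end{equation}
This proves \eqref{eq:G1}.

Let $|y|\leq k$ and $\cD:=(x-y)\cdot\nabla$, so that $|\cD q|\lesssim\eta$ and $[A,\cD]=-2\Delta+(\cD q)$. The operator $G_a$ preserves the Schwartz space, as one sees by commuting it with $x$ and $\nabla$. Multiplying the commutator by $G_a$ on both sides gives
\[
2(1+\ri a)G_a^2=\cD G_a-G_a\cD-2G_a-G_a\big(2q+(\cD q)\big)G_a.
\]
By \eqref{eq:Ga} and transposition, $\|G_a^2\|_\loc\lesssim\tau+\eta\rho\lesssim\tau^2$. Since $\partial_aG_a=\ri G_a^2$, we obtain $\|G-G_a\|_\loc\lesssim a\tau^2$. The same identity with $q=0$ gives $\|R_a-R_0\|_\loc\lesssim a$. For $a\geq\eta$, \eqref{eq:Ga} gives $\|G_a\omega\|\lesssim a^{-1/2}$, and so
\[
\|G_a-R_a\|_\loc=\|R_aqG_a\|_\loc\lesssim\eta/a.
\]
The choice $a=\eta^{1/2}/\tau$ yields $\|G-R_0\|_\loc\lesssim\delta$. The gradient bound follows from $P(G-R_0)=qG$ and the elliptic estimate $\|\omega^2\nabla v\|\lesssim\|\omega^2v\|+\|\omega^2Pv\|$.
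\end{proof}

We have $S[R_0]=\sigma^2b\,m_0(D)b$ and $S[DR_0]=\sigma^2b\,m_1(D)b$, and $\|[b,m_j(D)]\|\lesssim1/k$. Also
\[
|m_0(\xi)-m|+|m_1(\xi)-m'\xi|\lesssim\big||\xi|-1\big|\leq\big||\xi|^2-1\big|^{1/2}.
\]
Set $E:=S[G]-m\sigma^2b^2$, and note that $E^*$ is the complex conjugate of $E$. By \eqref{eq:S} and \eqref{eq:G2}, $\|S[G]\|\lesssim\sigma^2$ and
\begin{equation}\label{eq:E}
\|Eu\|+\|E^*u\|+\|S[DG]u-m'\sigma^2b^2Du\|\lesssim\sigma^2\delta\tn u=o(\rho^{-1}\tn u).
\end{equation}

\subsection{The effect of one scattering event}

The operator $K:=GL$ describes one scattering event followed by propagation in the effective medium. By \eqref{eq:reg},
\begin{equation}\label{eq:Kreg}
\tn{Ku}\lesssim\|Ku\|+\|u\|.
\end{equation}

\begin{lemma}[Transport identity]\label{lem:transport}
For every admissible pair and $u\in H^2(\R^d;\mathfrak F)$,
\begin{multline*}
Q(u)-Q(Ku)=\Re\int\Big(\sum_{i,j}\partial_iF_j\,\partial_ju\,\partial_i\bar u+\mu W|u|^2\\
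-\big(\nabla\mu+\nu\sigma^2b^2F+WF\big)\cdot Du\,\bar u\Big)+o(\tn u^2).
\end{multline*}
\end{lemma}

\begin{proof}
We have $Q(Ku)=\Im\ip{BGLu,Lu}=\Im\ip{S[BG]u,u}$. Multiplication operators commute with $L^*$, so $S[BG]=(\mu+\frac\ri2\operatorname{div}F)S[G]-F\cdot S[DG]$. Moreover,
\[
\Im\int\sigma^2b^2F\cdot Du\,\bar u=\tfrac12\int\operatorname{div}(\sigma^2b^2F)|u|^2=O(\eta\|u\|^2).
\]
Hence \eqref{eq:E} gives
\[
Q(Ku)=\Re\int\sigma^2b^2\big((\Im m)\mu|u|^2-(\Im m')F\cdot Du\,\bar u\big)+o(\tn u^2).
\]
Subtract this from \eqref{eq:Q}.
\end{proof}

We also need to control backward propagation by forward propagation. This is where we use that $\widehat\cC>0$ on the whole of $\overline{B_2}$.

\begin{lemma}[Reciprocity]\label{lem:recip}
For every admissible pair, $\|(BG)^*Lu\|\lesssim\rho\big(\|Ku\|+\tn u\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:S} and \eqref{eq:G1}, $\|L^*(B-\mu)G\|^2\lesssim\sigma^2k^2\rho\leq\rho^2$. It therefore suffices to prove that the nonnegative scalar operators
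\[
T_+:=S[G^*G]=K^*K,\qquad T_-:=\rho^{-2}\mu S[GG^*]\mu
\]
satisfy $\ip{T_-u,u}\lesssim\ip{T_+u,u}+\tn u^2$. Since $[\partial_j,G]=G(\partial_jq)G$ and $|\nabla q|\lesssim\eta/k$, the bounds \eqref{eq:S} and \eqref{eq:G1} give
\[
\|T_\pm\|+\|[x_j,T_\pm]\|\lesssim\tau^2,\qquad\|[\partial_j,T_\pm]\|\lesssim\tau^2\eta.
\]

Let $\psi_{y,\xi}(x):=(\eta/\pi)^{d/4}e^{\ri\xi\cdot x-\eta|x-y|^2/2}$ and $t_\pm(y,\xi):=\ip{T_\pm\psi_{y,\xi},\psi_{y,\xi}}$. The operator $(2\pi)^{-d}\iint t_\pm\ip{\cdot,\psi_{y,\xi}}\psi_{y,\xi}\,dy\,d\xi$ is the average of the phase-space translates of $T_\pm$ against a centred Gaussian, with variance $1/\eta$ in position and $\eta$ in frequency. (Both operations convolve the Weyl symbol with this Gaussian.) By the commutator bounds,
\begin{equation}\label{eq:wick}
\ip{T_\pm u,u}=(2\pi)^{-d}\iint t_\pm(y,\xi)|\ip{u,\psi_{y,\xi}}|^2dy\,d\xi+O(\tau^2\eta^{1/2}\|u\|^2).
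\end{equation}
Next, $\|G^*b\psi_{y,\zeta}\|=\|Gb\psi_{y,-\zeta}\|$ by conjugation, and $\|(\mu-\mu(y))\psi_{y,\xi}\|\lesssim\tau\eta^{-1/2}$. Writing $\cC$ as a Fourier integral, we obtain
\[
t_+(y,\xi)=\frac{\sigma^2}{(2\pi)^d}\int\widehat\cC(\xi-\zeta)\|Gb\psi_{y,\zeta}\|^2d\zeta,\qquad t_-(y,\xi)\lesssim1+\sigma^2\int\widehat\cC(\xi+\zeta)\|Gb\psi_{y,\zeta}\|^2d\zeta.
\]

Choose $r_0>1$ with $\widehat\cC>0$ on $\overline{B_{2r_0}}$. If $|\zeta|>r_0$, then $\|R_\eta\psi_{y,\zeta}\|_{H^1}\lesssim1$. The identities $G=(I+G(q-\ri\eta))R_\eta$ and $R_\eta b=bR_\eta-R_\eta[P,b]R_\eta$ then give $\|Gb\psi_{y,\zeta}\|\lesssim\tau$. So these $\zeta$ contribute $O(\sigma^2\tau^2)=o(1)$. If $|\xi|,|\zeta|\leq r_0$, then $\widehat\cC(\xi\pm\zeta)\asymp1$. Therefore
\[
t_-\lesssim1+t_++\tau^21_{\{|\xi|>r_0\}}.
\]
Finally, $(2\pi)^{-d}\iint_{|\xi|>r_0}|\ip{u,\psi_{y,\xi}}|^2=\ip{g(D)u,u}$, where $g$ is the convolution of $1_{\{|\xi|>r_0\}}$ with a Gaussian of variance $\eta/2$. Thus $g(D)\lesssim\Lambda$. Since $\tau^2\alpha\leq1$, the result follows from \eqref{eq:wick}.
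\end{proof}

\subsection{Proof of Proposition \ref{prop:free}}\label{sec:free}

The definition of $E$ gives the two factorisations
\begin{equation}\label{eq:fact}
(A-L^*)(I-GL)=\Pf+E,\qquad(A^*-L^*)(I-G^*L)=\Pf+2\ri W+E^*.
\end{equation}

\paragraph{Step 1: repeated scattering.}
In Steps 1 and 2 we use the admissible pair
\[
F=F_*,\qquad\mu(x)=M\rho+\nu\sigma^2\int_{|x|}^\infty b(r)^2r\,dr,
\]
for which $\nabla\mu+\nu\sigma^2b^2F=0$. By Lemma \ref{lem:transport} and \eqref{eq:pos},
\begin{equation}\label{eq:lyap}
Q(u)-Q(Ku)\geq\|u\|^2+\rho\|W^{1/2}u\|^2-o(\tn u^2).
\end{equation}
Sum this over $u,Ku,\dots,K^{n-1}u$, bound $Q(K^nu)$ below by Lemma \ref{lem:pos}, and absorb the errors using \eqref{eq:Kreg}. The result is
\begin{equation}\label{eq:sum}
\sum_{n\geq0}\tn{K^nu}^2\lesssim\tau^2\tn u^2\quad\text{for all }u\in H^2.
\end{equation}
Since $K$ maps $L^2$ boundedly to $H^2$, there is $C_k$ with $\sum_n\|K^nu\|^2\leq C_k\|u\|^2$. Hence
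\[
n\|K^nu\|^2\leq\sum_{j\leq n}\|K^{n-j}\|^2\|K^ju\|^2\leq C_k^2\|u\|^2.
\]
So $K$ has spectral radius less than one, and $U:=(A-L)^{-1}=(I-K)^{-1}G$ exists.

\paragraph{Step 2: bounds on $U$.}
Let $u=Ug$, so that $Au=g+Lu$ and $u-Ku=Gg$. By \eqref{eq:reg} and \eqref{eq:G1}, $\tn u+\|Ku\|\lesssim\|u\|+k\|g\|$. By the definition of $Q$ and Lemma \ref{lem:recip},
\[
Q(u)-Q(Ku)=\Im\ip{Bu,g}+\Im\ip{BGg,Lu}\lesssim\rho\|g\|\big(\|u\|+k\|g\|\big).
\]
Comparing with \eqref{eq:lyap}, we find that
\begin{equation}\label{eq:U}
\|U\|\lesssim\rho,\qquad\|W^{1/2}U\|\lesssim\rho^{1/2}.
\end{equation}

\paragraph{Step 3: the upper bound.}
Let $\Pf u=f$. Taking imaginary parts gives $\|W^{1/2}u\|^2\leq\|f\|\|u\|$. Next, for $0<a\leq2$,
\[
L^*u=L^*R_a\big(f+\ri(W-a)u+L^*u\big)+S[R_a]u.
\]
By \eqref{eq:lap} and \eqref{eq:S}, $\|L^*R_a\|^2\lesssim\sigma^2/a$ and $\|S[R_a]\|\lesssim\sigma^2$. Taking $a$ to be a large multiple of $\eta$, and then using \eqref{eq:reg}, we obtain
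\begin{equation}\label{eq:Lstar}
\|L^*u\|\lesssim\|f\|+\eta\|u\|,\qquad\tn u\lesssim\|u\|+k\|f\|.
\end{equation}
Let $v_+:=u-GLu$ and $v_-:=u-G^*Lu$. The inverses of $A^*-L^*$ and $A-L^*$ are $U^*$ and its complex conjugate. So \eqref{eq:fact}, \eqref{eq:U} and \eqref{eq:E} give
\[
\|v_+\|+\|v_-\|\lesssim\rho\|f\|+(\rho\|f\|\|u\|)^{1/2}+o(\|u\|).
\]
The functions $u-v_\pm$ are almost orthogonal, since by \eqref{eq:G2}
\[
\ip{u-v_+,u-v_-}=\ip{S[G^2]u,u}=O(\sigma^2\tau^2\|u\|^2).
\]
Thus $\|u-v_+\|^2\leq\|v_+-v_-\|^2+o(\|u\|^2)$, and so $\|u\|\lesssim\|v_+\|+\|v_-\|$. It follows that $\|u\|\lesssim\rho\|f\|$. The adjoint $\Pf^*$ is the complex conjugate of $\Pf$, so it satisfies the same estimates. Hence $\Pf$ is invertible and $\|\Pf^{-1}\|\lesssim\rho$. By \eqref{eq:Lstar} for $\Pf^*$ and duality,
\begin{equation}\label{eq:PL}
\|\Pf^{-1}L\|\lesssim1+\eta\|\Pf^{-1}\|.
\end{equation}

\paragraph{Step 4: the lower bound.}
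A plane wave $e^{\ri x_1}$ cut off smoothly to $B_{2k}\setminus B_k$ shows that $\|\Pf^{-1}\|\gtrsim k$. We may therefore assume that $\tau$ exceeds a large constant, so that $\sigma^2\asymp\eta$.

Let $\chi$ be a smooth cut-off at scale $k$, supported where $|b|\geq|b(0)|/2$ and equal to $1$ on some ball $B_{ck}$. Let $Q_0$ and $Q_1$ correspond to the admissible pairs $(\rho,0)$ and $(\rho\chi,-\rho\nabla\chi/(\nu\sigma^2b^2))$. Then $Q_0(u)=\rho\|\Gamma^{1/2}u\|^2\gtrsim\tau^2\|bu\|^2$. By Lemma \ref{lem:transport} and \eqref{eq:grad},
\begin{equation}\label{eq:sub}
Q_0(Ku)\leq Q_0(u)+o(\tn u^2),\qquad Q_1(Ku)\geq Q_1(u)-C\tau^{-2}Q_0(u)-o(\tn u^2).
\end{equation}
Let $u_0$ be $e^{\ri x_1}\mathbf1$, cut off smoothly to $B_{ck}$ and normalised in $L^2$, and let $u_n:=K^nu_0$. Then $\tn{u_0}\lesssim1$ and $Q_1(u_0)=Q_0(u_0)\asymp\tau^2$. By \eqref{eq:sum}, the errors in \eqref{eq:sub} along the sequence $(u_n)$ sum to $o(\tau^2)$. Hence $Q_0(u_n)\lesssim\tau^2$ and $Q_1(u_n)\geq c\tau^2-Cn$. On the other hand,
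\[
Q_1(u_n)\lesssim\tau^2\|u_n\|_{H^1}^2\lesssim\tau^2\big(\|u_n\|^2+\alpha\tn{u_n}^2\big)=\tau^2\big(\|u_n\|^2+o(1)\big).
\]
Therefore $\|u_n\|\gtrsim1$ for $n\leq c'\tau^2$.

The $u_n$ take values in different tensor powers, so they are orthogonal. Thus $z:=\sum u_n$ and $u:=\sum nu_n$ satisfy $\|z\|\lesssim\tau$ and $\|u\|\gtrsim\tau^3$. Since $u=K(u+z)$, we have $\tn u\lesssim\|u\|+\|z\|$, and \eqref{eq:fact} gives
\[
\Pf u=Lz-S[G]z-Eu.
\]
By \eqref{eq:PL}, \eqref{eq:E} and Step 3, $\|u\|\lesssim(1+\eta\|\Pf^{-1}\|)\|z\|$. Hence $\|\Pf^{-1}\|\gtrsim\tau^2/\eta=\rho$.\qed

\subsection{Proof of Proposition \ref{prop:compare}}\label{sec:compare}

By \eqref{eq:range}, we can fix $\varsigma\in(0,1)$ such that
\begin{equation}\label{eq:room}
\tau^8\eta^{(d-1)/4}k^{2\varsigma}\to0.
\end{equation}
The operator $V_{\rm f}:=L+L^*$ is multiplication by $\mathsf s(V(x))$. The bounds
\begin{equation}\label{eq:Vinf}
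\sup_x\|\nabla^jv(x)\|\leq\sigma\log k\quad\text{for }j\leq\max\{p,\lceil2/\varsigma\rceil\}
\end{equation}
hold for $v=V_{\rm f}$. They hold for $v=V$ with overwhelming probability, by Gaussian tail bounds on $O(k^d)$ unit cubes. For $v\in\{V,V_{\rm f}\}$ let
\[
T(v):=\Lambda^{-1/2}(P-\ri W-v)\Lambda^{-1/2}.
\]
Let $\smin(T):=\|T^{-1}\|^{-1}$, or $0$ if $T$ is not invertible; this function is $1$-Lipschitz. Finally, let $\gamma_0:=(\alpha\rho)^{-1}=\tau^{-2}(\log k)^{-5}$.

\paragraph{Step 1: reduction to matrices.}
Divide $[-k^\varsigma,k^\varsigma]^d$ into cells of side $\asymp k^{-20}$. Let $\Pi$ be the orthogonal projection onto the functions whose Fourier transform is constant on each cell and zero outside the cube. Its rank $n$ is at most $k^C$. We claim that, for $\tilde v=v$ satisfying \eqref{eq:Vinf} and for $\tilde v=W-1/k$,
\[
\|(I-\Pi)\Lambda^{-1/2}\tilde v\Lambda^{-1/2}\|\lesssim\eta^{1/2}\log k=o(\gamma_0).
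\]
Let $\|u\|=1$, and consider first the frequencies outside the cube, where $\Lambda\geq1$. The part of $\Lambda^{-1/2}u$ with $|\xi|>2$ has norm at most $1$, so it contributes at most $\sup\|\tilde v\|$. The other part has $H^j$ norm $O(k^{1/2})$, so it contributes $O(k^{1/2-j\varsigma})$ with $j=\lceil2/\varsigma\rceil$. Inside the cube, the Fourier transform of $\Lambda^{-1/2}\tilde v\Lambda^{-1/2}u$ has Lipschitz constant $O(k^4)$, because $\tilde v$ is supported in $\overline{B_{3k}}$. These frequencies contribute $O(k^{-10})$, which proves the claim.

The Fourier multiplier $T_\infty:=\Lambda^{-1}(P-\ri/k)$ also commutes with $\Pi$ up to $O(k^{-10})$. So $T(v)$ is block diagonal up to $o(\gamma_0)$, and
\begin{equation}\label{eq:block}
\smin(T(v))=\min\{\smin(T_\Pi(v)),s_\perp\}+o(\gamma_0).
\end{equation}
Here $T_\Pi(v)$ is the compression of $T(v)$ to the range of $\Pi$. The number $s_\perp$ is $\smin$ of the compression of $T_\infty$ to $\ker\Pi$, and does not depend on $v$.

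Let $J:=\Lambda^{-1/2}|_{\operatorname{ran}\Pi}$, and let $\kappa_j:=\|J\|_{L^2\to L^j}$. By \eqref{eq:ST} and Cauchy--Schwarz in frequency,
\begin{equation}\label{eq:kappa}
\kappa_2\leq\eta^{-1/2},\qquad\kappa_4^2\lesssim\eta^{-(3-d)/4}\log k,\qquad\kappa_\infty^2\lesssim k^\varsigma.
\end{equation}
The matrix $\EE(J^*VJ)^2=J^*S[JJ^*]J$ has norm $\lesssim\alpha^{-1}\sigma^2\log k\leq(\log k)^{-4}$. So (G1) and the claim prove \eqref{eq:Vsmall}. The same bound holds for $V_{\rm f}$, since $\|\Lambda^{-1/2}L\|^2\lesssim\sigma^2\log k$.

Given this bound, a Neumann series shows that $R':=(P-\ri W-v-\ri\alpha)^{-1}$ satisfies $\|\Lambda^{1/2}R'\Lambda^{1/2}\|\lesssim1$. The inverse $R:=(P-\ri W-v)^{-1}$ exists if and only if $T(v)^{-1}$ does, and then $R=R'-\ri\alpha R'^2-\alpha^2R'RR'$. Hence
\begin{equation}\label{eq:sand}
\alpha\|R\|\leq\|T(v)^{-1}\|\lesssim1+\alpha\|R\|.
\end{equation}
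By Proposition \ref{prop:free}, $\smin(T(V_{\rm f}))\asymp\gamma_0$, and so $\gamma:=\smin(T_\Pi(V_{\rm f}))\gtrsim\gamma_0$. By \eqref{eq:block} and \eqref{eq:sand}, it remains to prove that, with overwhelming probability,
\begin{equation}\label{eq:goal}
\gamma/2\leq\smin(T_\Pi(V))\leq5\gamma.
\end{equation}

\paragraph{Step 2: the crossing estimate.}
Define $v_x\in\operatorname{ran}\Pi$ by $(Ju)(x)=v_x^*u$. Then, with $\sX_0$ deterministic,
\[
\sX:=\begin{pmatrix}0&T_\Pi(V)\\T_\Pi(V)^*&0\end{pmatrix}=\sX_0-\int V(x)\sM_x\,dx,\qquad\sM_x:=\begin{pmatrix}0&v_xv_x^*\\v_xv_x^*&0\end{pmatrix}.
\]
Define $\sX_{\rm f}$ in the same way from $V_{\rm f}$. Let $c(x,x'):=\EE V(x)V(x')$. For $N\geq1$, let $\sE_{rs}$ be the $N\times N$ matrix units and $\sM_x^{rs}:=\sM_x\otimes\sE_{rs}$.

\begin{lemma}[Crossing estimate]\label{lem:cross}
Let $\pi,\pi'$ be symmetric $N\times N$ matrices with nonnegative entries and row sums one, and let
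\begin{multline*}
\Xi(\sY_1,\dots,\sY_4):=\sum_{r,s,t,u}\pi_{rs}\pi'_{tu}\int c(x,x')c(y,y')\\
\times\Tr\big(\sM_x^{rs}\sY_1\sM_y^{tu}\sY_2\sM_{x'}^{sr}\sY_3\sM_{y'}^{ut}\sY_4\big)\,dx\,dx'dy\,dy'.
\end{multline*}
If $\sum1/p_i=1$ then, with $\|\cdot\|_{p_i}$ the Schatten norms and uniformly in $N$ and the $p_i\in[1,\infty]$,
\[
|\Xi(\sY_1,\dots,\sY_4)|\lesssim\sigma^4\kappa_2^3\kappa_4^2\kappa_\infty^3\prod_i\|\sY_i\|_{p_i}.
\]
\end{lemma}

\begin{proof}
By multilinear interpolation it suffices to treat the cases in which one $p_i$ equals $1$. A cyclic shift of the arguments only exchanges $\pi$ and $\pi'$. So we may assume that $\sY_1,\sY_2,\sY_3$ are contractions and $\sY_4=\psi_1\psi_2^*$ for unit vectors $\psi_1,\psi_2$.

Each $\sM_x^{rs}$ is a sum of two matrices $e_{x,r}e_{x,s}^*$. Here $e_{x,r}$ is the tensor product of $v_x$, a basis vector of $\Com^2$ (omitted from the notation), and the $r$th basis vector of $\Com^N$. These vectors satisfy
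\begin{equation}\label{eq:e}
\|e_{x,r}\|\leq\kappa_\infty,\qquad\sum_r\int|e_{x,r}^*\psi|^j\,dx\leq\kappa_j^j\|\psi\|^j\quad(j=2,4).
\end{equation}
The trace is a sum of sixteen terms of the form $\Theta_1\Theta_2$, where
\[
\Theta_1=(e_{x,s}^*\sY_1e_{y,t})(e_{y',t}^*\psi_1),\qquad\Theta_2=(\psi_2^*e_{x,r})(e_{y,u}^*\sY_2e_{x',s})(e_{x',r}^*\sY_3e_{y',u}).
\]
Fix $x'-x$ and $y'-y$, and consider the measure $\pi_{rs}\pi'_{tu}\,dx\,dy$ in the variables $r,s,t,u,x,y$.

In the integral of $|\Theta_1|^2$, the sums over $r$ and $u$ equal one. Applying \eqref{eq:e} in $(x,s)$ and then in $(y,t)$ bounds this integral by $\kappa_2^4\kappa_\infty^2$.

In the integral of $|\Theta_2|^2$, the sum over $t$ equals one. By Cauchy--Schwarz and \eqref{eq:e} with $j=4$, the integral over $(y,u)$ of the squares of the last two factors is at most $\kappa_4^4\kappa_\infty^4$. The sum over $s$ then equals one, and the integral over $(x,r)$ gives a factor $\kappa_2^2$.

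By Cauchy--Schwarz, the integral of $|\Theta_1\Theta_2|$ is at most $\kappa_2^3\kappa_4^2\kappa_\infty^3$. Since $|c(x,x')|\lesssim\sigma^2|\cC(x-x')|$ and $\cC\in L^1$, integration over $x'-x$ and $y'-y$ completes the proof.
\end{proof}

\paragraph{Step 3: interpolation.}
Let $l:=\lceil(\log k)^2\rceil$ and $f(\lambda):=(1+\lambda^2/\gamma^2)^{-l}$. We prove that
\begin{equation}\label{eq:trace}
\EE\Tr f(\sX)\asymp\trf f(\sX_{\rm f}).
\end{equation}
For $\theta\in[0,1]$ let $\pi^\theta_{rs}:=\theta\,1_{\{r=s\}}+(1-\theta)/N$. Let $\sX^\theta$ be the Gaussian Hermitian matrix with mean $\sX_0\otimes\sI$ and covariance tensor
\[
\sum_{r,s}\pi^\theta_{rs}\int c(x,x')\,\sM_x^{rs}\otimes\sM_{x'}^{sr}\,dx\,dx'.
\]
Set $\Psi(\theta):=\EE\Tr f(\sX^\theta)$. The matrix $\sX^1$ is a direct sum of $N$ independent copies of $\sX$, and $\sX^0$ is the GUE model in (F1). So $\Psi(1)/N$ is the left side of \eqref{eq:trace}, and $\Psi(0)/N$ tends to the right side as $N\to\infty$.

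The matrix $f(\sX^\theta)$ is a product of $2l$ factors $\mathsf R_\pm=(\sI\pm\ri\sX^\theta/\gamma)^{-1}$. The derivative of $\mathsf R_\pm$ in a direction $\mathsf H$ is $\mp\ri\gamma^{-1}\mathsf R_\pm\mathsf H\mathsf R_\pm$. By the first formula in (G3), $\Psi'(\theta)$ is a sum of $O(l^2)$ terms
\[
\pm\frac1{2\gamma^2}\sum_{r,s}(\pi^1_{rs}-\pi^0_{rs})\int c(x,x')\,\EE\Tr\big(\sM_x^{rs}\sY\sM_{x'}^{sr}\sY'\big)\,dx\,dx',
\]
where $\sY,\sY'$ are products containing $2l+2$ such factors in total. The trace involves only the $s$th diagonal block of $\sY$ and the $r$th diagonal block of $\sY'$. By permutation symmetry, the expectations of these blocks do not depend on $r,s$. Since $\sum_{r,s}(\pi^1_{rs}-\pi^0_{rs})=0$, the term vanishes if $\sY,\sY'$ are replaced by their expectations.

We may therefore apply the second formula in (G3). It expresses $\Psi'(\theta)$ as a sum of $O(l^4)$ averages of terms $\pm\frac12\gamma^{-4}\Xi(\sY_1,\dots,\sY_4)$, with $\pi\in\{\pi^0,\pi^1\}$ and $\pi'=\pi^\theta$. Each $\sY_i$ is a product of $l_i\geq1$ factors $\mathsf R_\pm$, all evaluated at one matrix with the law of $\sX^\theta$, and $\sum l_i=2l+4$. With $p_i:=(2l+4)/l_i$, we have $\EE\|\sY_i\|_{p_i}^{p_i}\leq\Psi(\theta)$. Lemma \ref{lem:cross}, H\"older's inequality and \eqref{eq:kappa} now give
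\[
|\Psi'(\theta)|\lesssim l^4\gamma_0^{-4}\eta^{(d-1)/4}k^{3\varsigma/2}(\log k)\,\Psi(\theta).
\]
By \eqref{eq:room}, $|\Psi'|\leq\Psi$ for large $k$, uniformly in $N$. This proves \eqref{eq:trace}.

\paragraph{Step 4: proof of \eqref{eq:goal}.}
Let $s:=\smin(T_\Pi(V))$. The numbers $s$ and $\gamma$ are the distances from $0$ to the spectra of $\sX$ and $\sX_{\rm f}$. Thus $\trf f(\sX_{\rm f})\leq2n\,2^{-l}$, and \eqref{eq:trace} with Markov's inequality gives $\PP(s\leq\gamma/2)\lesssim n(5/8)^l$. This decays faster than any power of $k$.

For the other bound, fix a constant $C_0\geq\|\sX_{\rm f}\|+1$ and let $g(\lambda):=\big((C_0^2-\lambda^2)/(C_0^2-\gamma^2)\big)^{\lceil k\rceil}$. On the spectrum of $\sX_{\rm f}$, the polynomial $g$ has maximum $1$, and it is at most $e^{-ck\gamma^2}$ where $|\lambda|\geq2\gamma$. By (F2), $\trf g(\sX_{\rm f})^2\gtrsim k^{-3}$. Hence $\trf1_{[-2\gamma,2\gamma]}(\sX_{\rm f})\gtrsim k^{-3}$, and \eqref{eq:trace} gives
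\[
k^{-3}5^{-l}\lesssim\EE\Tr f(\sX)\leq2n\big(\PP(s\leq3\gamma)+10^{-l}\big).
\]
So $\PP(s\leq3\gamma)\geq6^{-l}$ for large $k$.

For unit vectors $u,u'$ we have $\EE|\ip{VJu,Ju'}|^2\lesssim\sigma^2\|Ju\,\overline{Ju'}\|^2\leq\sigma^2\kappa_4^4$. Thus $s$ is a $C\sigma\kappa_4^2$-Lipschitz function of a standard Gaussian vector. By \eqref{eq:kappa} and \eqref{eq:room}, $\gamma^2/(\sigma^2\kappa_4^4)\gtrsim k^\varsigma$. By (G2), $s$ lies within $\gamma$ of its median except with probability $2e^{-ck^\varsigma}<6^{-l}$. So the median is at most $4\gamma$, and \eqref{eq:goal} follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:glue}

Let $R_W:=(P-\ri W)^{-1}$. Lemma \ref{lem:G} with $\sigma=0$ gives $\|R_W\|\lesssim k$. We first check the standard fact that the absorbing layer is almost reflectionless:
\begin{equation}\label{eq:refl}
\|1_\Omega(R_W-R_0)1_\Omega\|\lesssim k^{-10}.
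\end{equation}
Fix $y\in\Omega$, let $r=|x-y|$, and let $\mathcal M:=\Delta+2(\Phi'(r)/\Phi(r)-\ri)\partial_r$. For $r\geq1$, the function $\Phi'/\Phi-\ri$ is a symbol of order $-1$. Along the rays from $y$, solve
\[
(2\ri\partial_r+\ri W)c_0=0,\qquad(2\ri\partial_r+\ri W)c_{j+1}=-\mathcal Mc_j,
\]
with $c_0=1$ and $c_{j+1}=0$ on the convex set $B_{2k}$. Rescaling by $k$ shows that $|\nabla^ic_j|\lesssim k^{-i-j}e^{-|x|/(4k)}$. Moreover,
\[
(P-\ri W)\Big(\Phi\sum_{j\leq12}c_j\Big)=\delta_y-\Phi\,\mathcal Mc_{12},
\]
where $\delta_y$ is the Dirac mass and the last term is $O(k^{-13})$ in $L^2$. So the kernel $R_W(\cdot,y)$ differs from $\Phi$ by $O(k^{-12})$ in $L^2(\Omega)$, uniformly in $y$. This implies \eqref{eq:refl}.

Now work on the event where \eqref{eq:Vinf} and the conclusions of Proposition \ref{prop:compare} hold. On $L^2(\Omega)$ let $\cR_0:=\cA_1^{-1}$ and $\cR_W:=1_\Omega P_V^{-1}1_\Omega$. The Lippmann--Schwinger equations for these two operators give
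\[
\cR_0-\cR_W=(I+\cR_0V)\,1_\Omega(R_0-R_W)1_\Omega\,(I+V\cR_W).
\]
Since $\|\cR_W\|\lesssim\rho$, the bound \eqref{eq:refl} gives $\|\cR_0-\cR_W\|\leq1$. Hence $\|\cR_0\|\lesssim\rho$.

For the lower bound, let $\chi\in C_c^\infty(\Omega)$ be a cut-off at scale $k$ that equals $1$ on $\operatorname{supp}b$. If $P_Vu=f$, then $(1-\chi)u=R_W((1-\chi)f-[P,\chi]u)$. By interior regularity, $\|u\|\lesssim k\|f\|+\|u\|_{L^2(\Omega)}$. Using this twice, together with the symmetry of $P_V$, we obtain
\[
\rho\lesssim\|P_V^{-1}\|\lesssim k+\|1_\Omega P_V^{-1}\|=k+\|P_V^{-1}1_\Omega\|\lesssim k+\|\cR_W\|\lesssim k+\|\cR_0\|.
\]
A plane wave cut off to $\Omega\setminus\operatorname{supp}b$ shows that $\|\cR_0\|\gtrsim k$. Hence $\|\cR_0\|\asymp\rho$, and \eqref{eq:equiv} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:fem}}\label{sec:fem}

We stay on the event of \S\ref{sec:glue}. The following lemma is essentially contained in \cite{GS,Sp}. We include a proof because its constants must be uniform over $k$-dependent coefficients.

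\begin{lemma}[Preasymptotic stability]\label{lem:fem}
Suppose that, in the rescaled variables, $|\nabla^j\epsilon|\leq2$ for $0\leq j\leq p-1$, and that $\|\cA^{-1}\|\leq\cN$ with $\cN\geq1$. If Assumption \ref{ass:fem} holds and $\cN(kh)^{2p}$ is sufficiently small, then the discrete inf-sup constant of $a$ is $\gtrsim1/\cN$.
\end{lemma}

\begin{proof}
Let $\hbar:=kh$ and $\tilde\epsilon:=1+\epsilon$. The form $a_+(u,v):=a(u,v)+(\tilde\epsilon u,v)$ is coercive and independent of $\epsilon$. Its solution operator $\cT$, and likewise $\cT^*$, maps $H^j(\Omega)$ to $H^{j+2}(\Omega)$ uniformly in $k$. Indeed, $\cT$ commutes with the fields $k^{-1}(x_i\partial_{i'}-x_{i'}\partial_i)$, which controls tangential derivatives. The equation then controls radial derivatives in $|x|\geq k/2$, and interior regularity covers the rest.

Let $\cE$ be the difference between $\cT$ and its Galerkin approximation. By C\'ea's lemma and Galerkin orthogonality,
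\begin{equation}\label{eq:AN}
|(\cE g,g')|\lesssim\hbar^{i+j+2}\|g\|_{H^i}\|g'\|_{H^j},\qquad0\leq i,j\leq p-1.
\end{equation}
Let $\|\cdot\|_-$ be the norm dual to that of $H^{p-1}(\Omega)$. Iterating $\cA^{-1}=\cT+\cT\tilde\epsilon\cA^{-1}=\cT+\cA^{-1}\tilde\epsilon\cT$ gives
\[
\cA^{-1}=\cR_1+\cR_2,\qquad\cR_1:=\sum_{j<2p}(\cT\tilde\epsilon)^j\cT,\qquad\cR_2:=(\cT\tilde\epsilon)^p\cA^{-1}(\tilde\epsilon\cT)^p,
\]
where $\|\cR_1\|\lesssim1$ and $\|\cR_2g\|_{H^{p-1}}\lesssim\cN\|g\|_-$.

Let $u_h$ be a Galerkin solution with data $f\in L^2$, and set $g:=f+\tilde\epsilon u_h$. Then $u_h=\cT g-\cE g$ and $\cT g=\cA^{-1}(f-\tilde\epsilon\cE g)$. Hence $g=g_1+g_2$, where
\[
g_1:=(I+\tilde\epsilon\cR_1)(f-\tilde\epsilon\cE g),\qquad g_2:=\tilde\epsilon\cR_2(f-\tilde\epsilon\cE g).
\]
Let $t:=\|g_1\|+\hbar^{p-1}\|g_2\|_{H^{p-1}}$. By \eqref{eq:AN}, $\|\cE g\|\lesssim\hbar^2t$ and $\|\cE g\|_-\lesssim\hbar^{p+1}t$. Therefore
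\[
\|g_1\|\lesssim\|f\|+\hbar^2t,\qquad\|g_2\|_{H^{p-1}}\lesssim\cN\big(\|f\|+\hbar^{p+1}t\big).
\]
If $\cN\hbar^{2p}$ is small, these bounds give first $t\lesssim(1+\cN\hbar^{p-1})\|f\|$ and then $\|g\|\lesssim\cN\|f\|$. By coercivity of $a_+$, $\|u_h\|_\cH\lesssim\cN\|f\|$. This gives uniqueness, hence existence, and the inf-sup bound follows as recalled in \S\ref{sec:recap}.
\end{proof}

Part (i) follows from Lemma \ref{lem:fem}, Theorem \ref{thm:main} and \eqref{eq:Vinf}. For Part (ii), we join the two problems by the coefficients
\[
\epsilon(z):=(1-z)\epsilon_2+z\epsilon_1=1+zV+\ri\alpha(1-z),\qquad z\in\Com.
\]
Let $\cA(z)$ and $\sA(z)$ be the corresponding operators and Galerkin matrices. For a small constant $c_0>0$, set
\[
\delta_0:=\frac{c_0}{\alpha\rho\log k}=\frac{c_0}{\tau^2(\log k)^6},\qquad\vartheta:=1-\frac1{\log k},
\]
and consider the lens
\[
\mathcal Z:=\Big\{z:\Big|\arg\frac{1+\delta_0-z}{1+\delta_0+z}\Big|<\frac{\vartheta\pi}2\Big\}.
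\]
It contains $0$ and $1$, and it lies in the disc $|z|<1+\delta_0$.

\begin{lemma}[Stability on the lens]\label{lem:lens}
If $c_0$ is sufficiently small, then $\|\cA(z)^{-1}\|\lesssim\rho\log k$ for all $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
Since $\cA(z)$ is Fredholm of index zero, an a priori bound suffices. Let $\cA(z)u=f$, and let $\chi$ be as in \S\ref{sec:glue}. By G\aa rding's inequality, $P(\chi u)=zV\chi u+g$ with $\|g\|\lesssim\|f\|+\alpha\|u\|$. So \eqref{eq:tn} and \eqref{eq:Vsmall} give
\begin{equation}\label{eq:chi}
\tn{\chi u}\lesssim\|u\|+\alpha^{-1}\|f\|,\qquad|(Vu,v)|\leq\alpha(\log k)^{-5/4}\tn{\chi u}\,\tn{\chi v}\quad\text{for all }v\in\cH.
\end{equation}
We may assume that $\|f\|\leq\alpha\|u\|$, since otherwise there is nothing to prove. Then $\tn{\chi u}\lesssim\|u\|$.

Suppose first that $|1-z|\leq4\delta_0\log k$. Let $v:=(\cA_1^*)^{-1}u$. By Theorem \ref{thm:main}, and \eqref{eq:chi} applied to $\bar v$ with $z=1$, we have $\|v\|+\tn{\chi v}\lesssim\rho\|u\|$. Therefore
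\[
\|u\|^2=a_1(u,v)=(f,v)+(z-1)\big((V-\ri\alpha)u,v\big)\lesssim\rho\|f\|\|u\|+c_0\|u\|^2,
\]
which gives the result for small $c_0$.

Suppose next that $|1-z|>4\delta_0\log k$. On $\mathcal Z$ we have $|\arg(1+\delta_0-z)|<\vartheta\pi/2$, and $\cos(\vartheta\pi/2)\geq1/\log k$. Hence
\[
\Re(1-z)\geq\frac{|1-z|}{\log k}-2\delta_0\geq\frac{|1-z|}{2\log k}\geq2\delta_0.
\]
Testing the equation with $u$, taking imaginary parts, and using \eqref{eq:chi}, we obtain
\[
\alpha\Re(1-z)\|u\|^2\leq\|f\|\|u\|+C|1-z|\,\alpha(\log k)^{-5/4}\|u\|^2.
\]
The last term can be absorbed, so $\|u\|\lesssim(\alpha\delta_0)^{-1}\|f\|\lesssim\rho(\log k)\|f\|$.
\end{proof}

Let $\sK:=\sI-\sA_2^{-1}\sA_1$. Under the mesh condition of Part (ii), Lemmas \ref{lem:fem} and \ref{lem:lens} show that $\sA(z)$ is invertible on $\mathcal Z$; in particular, $\sA_2=\sA(0)$ is invertible. By continuity of $a_1$ and $a_2$, they also give
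\[
\|\sI-\sK\|_\sD\lesssim\rho\log k,\qquad\|(\sI-z\sK)^{-1}\|_\sD=\|\sA(z)^{-1}\sA_2\|_\sD\lesssim\rho\log k\quad\text{for }z\in\mathcal Z.
\]
Define the conformal map $\zeta\mapsto z(\zeta)$ of the unit disc onto $\mathcal Z$ by
\[
\frac{1+\delta_0-z}{1+\delta_0+z}=\Big(\frac{1-\zeta}{1+\zeta}\Big)^\vartheta.
\]
Then $z(0)=0$. Also $z(\zeta_1)=1$ for some $\zeta_1\in(0,1)$ with $1-\zeta_1\geq(\delta_0/3)^{1/\vartheta}\gtrsim\delta_0$, where the last bound uses $\delta_0\geq3/k$.

Expand $(\sI-z(\zeta)\sK)^{-1}=\sum_j\mathsf F_j\zeta^j$. Since $z(0)=0$, each $\mathsf F_j$ is a polynomial in $\sK$ of degree at most $j$. Cauchy's estimate gives $\|\mathsf F_j\|_\sD\lesssim\rho\log k$. The matrix
\[
\sI-(\sI-\sK)\sum_{j<n}\mathsf F_j\zeta_1^j=(\sI-\sK)\sum_{j\geq n}\mathsf F_j\zeta_1^j
\]
is a polynomial in $\sA_2^{-1}\sA_1$ of degree at most $n$ with constant term $\sI$. Its $\sD$ norm is at most
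\[
C(\rho\log k)^2\delta_0^{-1}e^{-cn\delta_0}\leq k^3e^{-cn\delta_0}.
\]
Since GMRES minimises the residual over such polynomials, \eqref{eq:gmres} follows.\qed

\end{document}
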